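# A Complete Reactive Method without Communication or Memory for Valid Infrastructures with a Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study disc robots that receive relocation tasks on-line in a valid infrastructure, an environment in which parked robots never cut off a route. Complete methods for this setting exchange plans or priorities, whereas the usual reactive methods can deadlock. For every polygonal infrastructure that is valid with an arbitrarily small margin, we construct a deterministic control law that uses no messages, memory or clock. A robot knows the map, its own position and task, and the current positions of the robots within a bounded range. We assume exact, unoccluded sensing, and that the start and goal of a task stay reserved until it ends.

Under arbitrary finite delays the robots never collide, and any $m$ tasks take $O(mD^2)$ asynchronous rounds, where $D$ is the geodesic diameter of the transit area. If delays are bounded, a randomized variant completes each task of an unending stream in expected time $O(nD)$ with $n$ robots. The sensing range depends only on the *access radius*, the distance within which routes get clear of their own endpoints, but its constant is far too large for practice. On a roadmap where robots move one at a time, a range of three edges suffices and $m$ tasks take $O(mD)$ rounds.

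## Introduction

Imagine a plant in which delivery robots shuttle between workplaces along aisles one robot wide. Orders arrive at any time, and a passer-by may hold up any robot for any length of time. A robot that enters a long aisle cannot see whether another has entered from the far end. If the radio network fails, can the deliveries still be guaranteed?

Reactive methods such as ORCA (van den Berg et al. 2011) need no network, because each robot chooses its motion from what it currently senses. They resolve encounters one by one and may deadlock. The same difficulty affects early sensor-based schemes (Lumelsky and Harinarayan 1997) and barrier-function controllers (Grover, Liu, and Sycara 2023). Zhu and Lin (2023) compute communication-free policies that work from every initial placement, by exhaustive search for a few agents on small grids.

Planning does give guarantees. Čáp, Vokřínek, and Kleiner (2015) introduced valid infrastructures and proved their method COBRA complete in them. Each task takes at most $n$ times the duration of the longest route. COBRA needs a global token holding all trajectories, a common clock and exact execution. Ma et al. (2017) carried the token and the class of environments, now called well-formed, over to pickup and delivery.

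Later work weakens some of these requirements. Delays can be tolerated if robots share a plan and learn each other's progress (Čáp, Gregoire, and Frazzoli 2016). On graphs without bridges, neighbors can pass priorities instead of plans (Okumura et al. 2022), and this method has an asynchronous version (Okumura, Tamura, and Défago 2021). Agarwal (2027) handles bridges by coordinated evacuations. All of these methods exchange information at run time.

We show that no such exchange is needed. Our method, Claim and Retreat (CLARE), applies to polygonal valid infrastructures with a margin, assuming exact sensing and reserved endpoints. It completes every finite stream of tasks under arbitrary delays (Theorem 14). With bounded delays and coin tosses, it completes every task of an infinite stream in expected time $O(nD)$ (Theorem 15). This bound has the form of COBRA's, with $D$ in place of the longest route. To our knowledge, these are the first completeness guarantees for memoryless, non-communicating robots with bounded sensing in this class of environments.

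The proof has two parts. The first is a local traffic rule on trees, under which conflicts move toward the leaves and never multiply. The second shows how discs among arbitrary obstacles can carry out that rule. The result is about what is possible: our unoptimized sensing range for general workspaces exceeds $10^{11}$ robot radii, and we report no experiments.

Several ingredients are borrowed:

- Routing up a tree and then down is the up/down scheme of Schroeder et al. (1991).
- Interference between separate parts of the free space was studied by Adler et al. (2015).
- Resting robots that dodge a moving one appear in Solomon and Halperin (2018) and Agarwal et al. (2022), who assume spare room for the purpose. We find dodges without that assumption, using coordination diagrams (O'Donnell and Lozano-Pérez 1989).
- Our robots reveal their intentions by where they stop, in the spirit of Dieudonné et al. (2009). They take turns by a version of one-bit mutual exclusion (Lamport 1986; Burns and Lynch 1993).

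## Problem Statement

The workspace $\mathcal W$ is a bounded closed polygonal region, possibly with holes. The endpoints form a finite set $E\subset\mathcal W$ with mutual distances at least 2. Let $B(x,t)$ be the closed disc with center $x$ and radius $t$. The *obstacle set* and the *transit area* are
$$\mathcal O=\overline{\mathbb R^2\setminus\mathcal W}\ \cup\bigcup_{e\in E}B(e,1),\qquad U=\{x:\operatorname{dist}(x,\mathcal O)\ge1\}.$$

**Definition 1.** The infrastructure $(\mathcal W,E)$ is *valid* if any two endpoints $a,b$ are joined by a path that keeps distance at least 1 from the complement of $\mathcal W$ and at least 2 from every other endpoint. It has *access radius* $\ell\ge2$ if these paths can be chosen to consist of three consecutive pieces lying in $B(a,\ell)$, $U$ and $B(b,\ell)$. The middle piece may be missing.

Every valid infrastructure has some access radius. One can take $\ell=2$ unless a route must come back past its own start, or pass its goal before arriving.

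There are $n$ disc robots, initially at distinct endpoints. Their radii are at most $1-\varepsilon$, where $0<\varepsilon<1$ is the margin. An idle robot stays at its endpoint $s$ and may at any time be assigned a task $s\to g$, which ends when it reaches $g$. The goal must be neither the position of an idle robot nor the start or goal of an unfinished task. COBRA does not reserve starts. A dispatcher can meet our stronger condition by holding a task back until the task that leaves its goal has ended.

We use the asynchronous model of Flocchini et al. (2005), with a known map and with moves that are always completed. Each robot repeats the following *cycle* forever, finitely often in any bounded time.

1. It *looks*, obtaining its own position and the exact centers of all robots within its sensing range. Walls do not block sensing.
2. It computes a target from this snapshot, its task and fixed tables derived from the map. It remembers nothing else, and it cannot see the identities or tasks of other robots.
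3. It moves straight to the target, with arbitrary finite delays before and during the motion.

We measure time by dividing it into consecutive *rounds*, each containing a whole cycle of every robot.

#### Notation

For $x\in U$, let $C(x,t)$ be the component of $x$ in $U\cap B(x,t)$. These sets are compact and semialgebraic, hence path-connected. Let $D\ge1$ bound the shortest-path distance within each component of $U$. Constants in time bounds may depend on $\ell$ and $\varepsilon$, but not otherwise on the map, and not on $n$.

## CLARE – General Scheme

We first describe the method for robots that jump between nodes one at a time.

**Definition 2.** A *station forest* is a rooted forest with at most $H\ge1$ levels, together with a route for each ordered pair $(s,g)$ of endpoints. Its vertices are called *stations*, and stations and endpoints together are *nodes*. A route is either the *direct* move from $s$ to $g$, or it consists of $s$, a simple path in one tree, and $g$. The highest station on that path is the *apex* of the route.

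A station at depth $d$ has *height* $h=H-d\ge 1$. Each root is given a dummy parent that no robot visits. A robot on a station *claims* that station and its parent. A robot on an endpoint claims nothing.

**Algorithm 1.** CLARE for a robot at node $v$ with task $s\to g$.

```
if the route is direct:
    move to g
else if v is the apex or comes after it on the route:
    if the next node of the route is vacant:
        move there                                       (descent)
else:
    p <- the next node of the route
    if another robot claims p:
        if v != s and the previous node of the route is vacant:
            move there                                   (retreat)
    else if no other robot claims the parent of p:
        move to p                                        (ascent)
```

Every move enters a vacant node, and the rule reads only nodes within three edges of $v$.

### Theoretical Analysis

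The *excess* $\operatorname{ex}(v)$ of a station is the number of claims on it beyond the first. A station with positive excess has an occupied child. An occupied station with no excess has only vacant children. The total excess is at most the number of robots on stations.

**Lemma 3.** *An ascent increases no excess. A descent or retreat from $v$ to $c$ can increase only $\operatorname{ex}(c)$, and by at most one. A retreat lowers the excess of the parent of $v$ by one.*

*Proof.* After an ascent, the robot is the only claimant of both nodes it claims. A robot that moves down gives up its claim on the parent of $v$, and its only new claim is on $c$. In a retreat, the parent of $v$ had another claimant. ∎

**Proposition 4.** *If some task is unfinished, Algorithm 1 prescribes a move for some robot.*

*Proof.* Suppose some station has positive excess, and let $p$ be a lowest one. A child $v$ of $p$ is occupied and has no excess, so the children of $v$ are vacant. The start and goal of the robot on $v$ are vacant as well. That robot descends or retreats.

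Now suppose there is no excess. A robot at or after its apex descends. If there is no such robot, take a highest robot on a station. Nobody else claims its parent, because there is no excess. Nobody claims its grandparent, because a claimant would be higher. So it ascends. Finally, if all stations are vacant, any robot with a task can leave its start. ∎

**Proposition 5.** *A part of an execution in which only $m$ tasks occur contains at most $6mH^2$ moves.*

*Proof.* There are at most $mH$ descents and direct moves. The quantity $\sum_v\operatorname{ex}(v)h(v)$ is nonnegative and initially at most $mH$. By Lemma 3, an ascent does not raise it, a descent raises it by at most $H$, and a retreat lowers it. So there are at most $2mH^2$ retreats. Each task has at most $H$ more ascents than retreats. ∎

### Complexity

Many of these moves overlap in time. To quantify this, divide time into *periods*, and call a period *busy* if a station is occupied at its beginning. Call a possibly random execution *$\gamma$-fair* if the following holds. Whenever a robot on a station has a prescribed move at the beginning of a period, it makes that move or loses the prescription during the period with probability at least $\gamma$, given the past.

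**Lemma 6.** *In a $\gamma$-fair execution, let $N$ be a bounded stopping time, and let $J$ count the tasks whose robots occupy a station during the first $N$ periods. The expected number of busy periods among these is $O(H\,\mathbb E[J]/\gamma)$.*

*Proof.* Put $\operatorname{ex}(v)$ *marks* at level $h(v)$ for each station $v$. For each robot on a station $v$ at or after its apex, put one mark at level $h(v)+1$. All marks lie at levels $2,\dots,H+1$. Let $N_k$ count the marks at levels $k$ and above, and set
$$f(k)=k+2N_k,\qquad \Psi=\sum_{k\ge1:\ N_k>0}2^{f(k)}.$$

Call descents and arrivals at an apex *events*. There are at most $HJ$ descents and $J$ arrivals. By Lemma 3, any other move only deletes marks or moves one mark down two levels, so it increases no $N_k$. A descent multiplies $\Psi$ by at most 4. An arrival replaces $\Psi$ by at most $4\Psi+2^{H+4}$. Initially there are at most $2J$ marks. Hence the decreases of $\ln(1+\Psi)$ sum to $O(HJ)$.

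*Periods that begin with a mark.* Call $k$ a *peak* if level $k$ has a mark and level $k-1$ has none. The difference $f(k+1)-f(k)$ is $1$ if level $k$ is empty and at most $-1$ otherwise. So the peaks are the local maxima of $f$, and summing geometric series gives
$$\Psi\le3\sum_{\text{peaks }k}2^{f(k)}.$$

Fix a peak $k$ and a mark at that level. The mark belongs either to a robot at height $k-1$, or to a station with excess, which has a robot on one of its children. In both cases the robot's own station has no excess, so the robot is prescribed a descent or a retreat. While no event occurs and $N_k$ does not drop, the mark persists and level $k-1$ stays empty, so the prescription stands. Making the move is itself an event or lowers $N_k$. Thus, with probability at least $\gamma$, the period contains an event or $N_k$ drops.

Let $Z=1$ if the period contains an event, and otherwise let $Z$ be the relative decrease of $\Psi$. A drop of $N_k$ removes at least three quarters of the term $2^{f(k)}$. Hence $\mathbb E[Z\mid\text{past}]\ge\gamma/4$. In a period without events, $\ln(1+\Psi)$ decreases by at least $Z/2$. So the values $Z$ sum to $O(HJ)$, which gives the bound for these periods.

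*Busy periods that begin without marks.* As in Proposition 4, a highest robot is prescribed an ascent. Until the next arrival, no marks appear and nobody moves down. In that time the robot can lose its prescription only if another robot gets higher. So with probability at least $\gamma$, an arrival occurs or the greatest occupied height increases. At most $J+H(J+1)$ of these periods have one of those outcomes. ∎

A *valid roadmap* is a graph $G$ with vertex set containing $E$, in which any two endpoints are joined by a path with no endpoint in its interior.

**Theorem 7.** *Let $G$ be a valid roadmap, and let $D\ge1$ bound the diameters of the components of $G-E$. Suppose that starts and goals are reserved, and that robots are activated one at a time, each at least once per round. Then Algorithm 1, which senses within three edges, completes any $m$ tasks without collision. Only $O(mD)$ rounds begin with an unfinished task.*

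*Proof.* Take breadth-first spanning trees of the components of $G-E$, so that $H\le D+1$. Adjacent endpoints get a direct route. Any other two endpoints have neighbors in a common tree, and these determine a route. Propositions 4 and 5 give completeness.

Rounds are 1-fair periods, so $O(mH)$ of them are busy. If a round is not busy but begins with an unfinished task, some robot leaves its start during it. Nobody retreats before some robot has reached its apex, and that robot can leave the stations only at its goal. So either a task ends in this round or the next round is busy. ∎

## CLARE in a Continuous Workspace

A tree drawn in $U$ does not behave like the tree above. Robots on distant branches can touch through a gap in a wall or between parked robots, and a lane may offer no place to stand clear of all other lanes. We therefore place the stations far apart and prove that a robot on a station can always let a robot on another lane pass.

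### Contacts through Narrow Gaps

A *pinch* is a segment of length less than 2 with both ends in $\mathcal O$. A *chord* is a segment of length less than 2 with both ends in $U$. Each point of such a segment is at distance less than 1 from one of its ends. Hence pinches avoid $U$ and chords avoid $\mathcal O$.

**Lemma 8.**

*(a) If a chord $xy$ meets no pinch, then $x\in C(y,3)$.*

*(b) If a continuously moving chord meets a given pinch at one moment, it does so at every moment.*

*Proof.* (b) The set of moments at which they meet is closed. When they meet, no end of either segment lies on the other, so they cross transversally. The set is therefore also open.

(a) Let $x=(-w,0)$ and $y=(w,0)$ with $0<w<1$. For $o=(o_1,o_2)\in\mathcal O$, put
$$d_o(t)=\max\Big\{0,\ \sqrt{\max\{0,1-(t-o_1)^2\}}-|o_2|\Big\}.$$
This measures how far the unit disc about $o$ reaches across the horizontal axis at abscissa $t$. Let $f_+(t)$ and $f_-(t)$ be the maxima of $d_o(t)$ over $o_2\ge0$ and over $o_2\le0$. The maxima are attained, and they are continuous because the functions $d_o$ are equicontinuous. Both vanish at $\pm w$.

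*Claim.* Suppose $|t|\le w$, $o_2\ge0$ and $d_o(t)>0$. Let $z=(t,z_2)$ satisfy $z_2\le0$ and $|z-o|\le1$. Then $|z-o'|\ge1$ for all $o'\in\mathcal O$ with $o'_2\le0$.

Suppose instead that $|z-o'|<1$. Then $oo'$ is a pinch. The open unit disc about $o$ meets the axis in an interval centered at $o_1$, which contains $t$ but not $\pm w$. So $|o_1|<w$, and the segment $oz$ meets $xy$. Splitting the triangle $ozo'$ along its median from $z$ shows that it is covered by the open unit discs about $o$ and $o'$. It therefore contains neither $x$ nor $y$. Its intersection with the axis is an interval that meets $xy$, and so lies inside $xy$. But this interval contains a point of $oo'$, contrary to the hypothesis. This proves the claim.

Taking $z=(t,0)$ shows that $f_+(t)$ and $f_-(t)$ are never both positive. Consider the path
$$z(t)=(t,\ f_-(t)-f_+(t)),\qquad |t|\le w.$$
If both functions vanish at $t$, then $z(t)\in U$. If $f_+(t)>0$, maximality shows that no obstacle point on or above the axis is closer than 1 to $z(t)$. The claim, applied to the maximizing $o$, shows the same below the axis. The case $f_-(t)>0$ is symmetric. So the path joins $x$ to $y$ in $U$, and it stays within $\sqrt5$ of $y$. ∎

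**Lemma 9.** *Let $X$ be a set of points in components of $U$ of Euclidean diameter greater than 2, with $x'\notin C(x,3)$ for all distinct $x,x'\in X$. Then any disc $B(c,1/10)$ contains at most 15 points of $X$.*

*Proof.* From each $x\in X\cap B(c,1/10)$, follow a path in $U$ to its first point $z_x$ on the boundary of $B(c,1/2)$. That circle has length $\pi$, so it suffices to prove $|z_x-z_{x'}|>1/5$ for $x\ne x'$.

By Lemma 8(a), a pinch crosses $xx'$. Let $\mu$ be its midpoint. A point of the pinch that is within $1/10$ of $U$ is at least $9/10$ from both ends, and hence within $1/10$ of $\mu$. Applying this to the crossing point gives $|\mu-c|\le1/5$.

Both ends of the pinch lie outside $B(c,1/2)$. So the pinch separates the two paths in that disc, and it crosses $z_xz_{x'}$. If $|z_x-z_{x'}|\le1/5$, this crossing point is within $1/10$ of $z_x$ or $z_{x'}$, and hence within $1/10$ of $\mu$. Then $z_x$ or $z_{x'}$ is within $2/5$ of $c$, a contradiction. ∎

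### Station Forest of a Valid Infrastructure

Set
$$\lambda=4\ell+30,\qquad S=2\lambda+8,\qquad \Delta=15\lceil20S\rceil^2,\qquad K=24\Delta.$$
Stations will be points of $U$. The *yard* of a station $\tau$ is $Y_\tau=C(\tau,\lambda+3)$. A *link* is a path between two nodes $u$ and $v$, each point of which lies either in $B(u,\ell)\cup B(v,\ell)$, or in $U$ outside the yards of all stations other than $u$ and $v$.

We use the following consequence of the local lemma (Alon and Spencer 2016, Section 5.5). If the vertices of a finite graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\mathrm e\Delta$, then some independent set contains a vertex from every class.

**Proposition 10.** *A valid infrastructure with access radius $\ell$ has a station forest with $H=O(D)$ and the following properties.*

1. *Stations are more than $S$ apart. Each station $\tau$ has a path $Q_\tau$ in $U\cap B(\tau,\lambda)$ from $\tau$ to the boundary of that disc.*
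2. *Consecutive nodes of the route from $s$ to $g$ are joined by links of diameter at most $17K$. These links keep distance at least 1 from the complement of $\mathcal W$ and at least 2 from all endpoints other than $s$ and $g$.*

*Proof.* *Stations.* Call a component of $U$ *large* if its Euclidean diameter exceeds $2K$. For as long as possible, choose points $\nu_1,\nu_2,\dots$ in large components, each outside the sets $C(\nu_i,4K)$ of its predecessors. From each $\nu_i$, follow a path in $U$ until it first reaches distance $K$. On this path select $6\Delta$ *candidates*, at distances $4,8,\dots,K$ from $\nu_i$.

The candidates satisfy the hypothesis of Lemma 9. Two candidates of the same $\nu_i$ are at least 4 apart. If candidates $x$ of $\nu_i$ and $x'$ of $\nu_j$ had $x'\in C(x,3)$, then $\nu_i$ and $\nu_j$ would be joined in $U$ by a path within $3K+3\le4K$ of both, which the selection excludes. Since $\mathcal W$ is bounded, Lemma 9 shows that the selection ends. It also shows that a disc of radius $S$ contains at most $\Delta$ candidates.

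Join candidates at distance at most $S$, and choose an independent set with one candidate for each $\nu_i$. These are the stations. Property 1 holds, and the yards are pairwise disjoint. Every point of a large component lies in some $C(\nu_i,4K)$, so it is joined to a station by a path in $U$ of diameter at most $8K$.

*Trees.* A path $\pi$ in $U$ between two stations can be converted into a chain of links as follows. From the current station, go inside its yard to the last point of $\pi$ in that yard. Follow $\pi$ until it first meets another yard, and go inside that yard to its station. Repeat. The number of links is at most the number of yards that $\pi$ meets.

Take two stations in one component. On a shortest path between them, choose $O(D)$ points spaced at most 1 apart, and join each to a station as above. Consecutive stations are then joined by paths of diameter at most $16K+1$. Each such path meets $O(1)$ yards and yields links of diameter at most $17K$. So the stations of each large component form a connected graph of diameter $O(D)$. Take a breadth-first tree in it.

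*Routes.* Take the path from $s$ to $g$ given by Definition 1. If its middle piece is missing or lies in a component that is not large, the whole path is a link of diameter at most $4\ell+2K$, and the route is direct. Otherwise follow its first piece, continue toward a station along a path in $U$ of diameter at most $8K$, and go to the station of the first yard met. This is a link from $s$ to a station. Construct a link from $g$ in the same way. The two stations lie in the same tree. ∎

### Passing a Station

Let $\delta=\varepsilon/5$. A link $P$ from $u$ to $v$ *involves* each station other than $u,v$ whose distance from $P$ is less than $\lambda+2$. A *script* will specify positions $x_j$ for the robot traversing the link, and positions $y_j^\tau$ for any robot on an involved station $\tau$.

**Lemma 11.** *Each link of Proposition 10, in each direction, has a script $(x_j,(y_j^\tau)_\tau)$, $j=0,\dots,k$, with $3\le k=O(1)$, such that:*

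1. *$x_0=u$ and $x_k=v$. Each $x_j$ is within $\delta$ of $P$, and each $y_j^\tau$ lies on $Q_\tau$. For $j\in\{0,1,k-1,k\}$ we have $y_j^\tau=\tau$.*
2. *$|x_1-u|\le\delta$, $\ |x_j-x_{j-1}|\le3\delta$ and $|y_j^\tau-y_{j-1}^\tau|\le\delta$.*
3. *$|x_j-y_j^\tau|\ge2-3\delta$.*
4. *The points $x_1,\dots,x_{k-1}$ of all scripts, called waypoints, are distinct. A waypoint lies on no segment $x_{j-1}x_j$ or $y^\tau_{j-1}y^\tau_j$ of any script except its own two. No segment $x_{j-1}x_j$ contains a node or a point $y_i^\tau$ of any script, except at $x_0$ or $x_k$.*

*Proof.* *No conflict spans $Q_\tau$.* Fix an involved station $\tau$. Suppose that $x\in P$ and $y\in Q_\tau$ move continuously, always with $|x-y|<2$, and that $y$ passes from one end of $Q_\tau$ to the other. Then $\varphi=|y-\tau|$ goes from $0$ to $\lambda$.

While $x\in B(u,\ell)$, the value $\varphi$ lies in a fixed open interval of length $2\ell+4$, and likewise for $v$. The rest of $[0,\lambda]$ consists of at most three intervals of total length at least 22. So there is a part of the motion during which $\varphi$ changes by 7 and $x\in U\setminus Y_\tau$.

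In that part $xy$ is a chord. Since $C(y,3)\subseteq Y_\tau$, Lemma 8(a) shows that it meets a pinch, and by Lemma 8(b) it meets the same pinch throughout. Thus $y$ stays within 2 of a segment of length less than 2, and $\varphi$ changes by less than 6. This is a contradiction.

*Constructing the motion.* The discs $B(\tau,\lambda+2)$ are pairwise disjoint. So $P$ can be cut into finitely many pieces, each entering the interior of at most one involved disc, with all cut points outside these interiors. The cut points are at distance at least 2 from $Q_\tau$ for every involved $\tau$. So are $u$ and $v$, since each is an endpoint or another station.

For a piece that enters the disc of $\tau$, divide the piece and $Q_\tau$ into arcs of diameter at most $\delta$. Pairs of division points form a rectangular array, with columns indexed by the piece. Call a pair *bad* if its points are closer than $2-2\delta$. The first and last columns contain no bad pair.

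By the standard duality for rectangular arrays, either the bad pairs join bottom to top through side or corner neighbors, or the other pairs join left to right through side neighbors. In the first case, moving along the arcs would give the motion just excluded. So the second case holds. Extend that crossing along the outer columns so that it begins and ends with $y=\tau$. A piece that enters no involved disc is simply subdivided.

Concatenation gives a sequence of states from $(u,(\tau)_\tau)$ to $(v,(\tau)_\tau)$. Consecutive states differ by at most $\delta$ in each coordinate. In each state, at most one $y^\tau$ differs from $\tau$, and $|x-y^\tau|\ge2-2\delta$ for all $\tau$.

Take a shortest sequence in $P\times\prod_\tau Q_\tau$ with these properties. Any two nonconsecutive states differ by more than $\delta$ in some coordinate. A packing argument therefore bounds its length by $O(\varepsilon^{-4})$ for fixed $\ell$. Finally, repeat the first and last states, and perturb each interior $x_j$ by at most $\delta$. Property 4 excludes only a null set of perturbations. ∎

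### The Control Law

Let $L=18K$ and $R=10L$. Every position in a script is within $L-1$ of its source $u$, and Algorithm 1 reads only nodes within $3L$ of $u$. Nodes are at least 2 apart, so we can color them with $\chi=O(R^2)$ ordered colors such that nodes within $R+2$ of each other get different colors. A *first waypoint* $x_1$ takes the color of its source.

A robot regards a node as occupied if it sees a center within $\delta$ of that node. Let $\operatorname{move}(u)$ be the script of the move that Algorithm 1 then prescribes to it at $u$, if there is one. A robot *stands at* a point if its center is exactly there.

**Algorithm 2.** CLARE for a robot with a task. The robot uses the first case that applies to it, and stays put if no target results.

1. *It stands at a waypoint $x_j$ with $j\ge2$.* For each involved $\tau$, check that every other robot within $\lambda+\delta$ of $\tau$ stands at $y_j^\tau$ or is within $\delta$ of an endpoint. If so, go to $x_{j+1}$.
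2. *It stands at the first waypoint of a script from $u$.*
   - (a) Go back to $u$ if the script is not $\operatorname{move}(u)$. Also go back if another robot within $R+1$ of $u$ stands at a waypoint of index at least 2, or at a first waypoint of lower color.
   - (b) Otherwise, go to $x_2$ if all other robots within $R$ of $u$ stand at nodes.
3. *It is within $\lambda$ of a station $\tau$, is not at an endpoint, and sees a robot at a waypoint $x_j$, $j\ge2$, of a script involving $\tau$.* Go to $y_j^\tau$.
4. *It stands at a node $u$.* If $\operatorname{move}(u)$ exists and all other robots within $R+1$ of $u$ stand at nodes, go to the first waypoint of $\operatorname{move}(u)$.

A sensing range of $R+2$ covers all these tests.

### Theoretical Analysis

A *run* begins when a robot, its *mover*, decides in case 2(b) to go to $x_2$. It ends when the mover reaches $v$. Each robot has a *logical node*, which is initially its endpoint and becomes $v$ when it begins a run to $v$.

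**Proposition 12.** *The logical nodes evolve according to Algorithm 1, and no robot collides with a wall or another robot.*

*Proof.* *Overlapping runs are far apart.* During a run, the mover is within $L$ of its source and is not at a node. If two runs overlap in time, the test in 2(b) for the later one shows that their sources are more than $9L$ apart. This includes simultaneous starts. In particular, no station is involved in both.

*Positions of the other robots.* A robot that is not a mover stays at its logical node or on a first segment $x_0x_1$ out of it, unless that node is a station $\tau$ involved in a current run. In that case we claim the following. From the mover's decision to go to $x_j$ until its next decision to advance, or the end of the run, the robot is on the segment $y_{j-1}^\tau y_j^\tau$, or else $y_{j-1}^\tau=\tau$ and it is on a first segment out of $\tau$.

We argue by induction over the looks. When the mover decides to go to $x_j$, the robot stands at $y_{j-1}^\tau$. For $j=2$ this follows from 2(b). For $j>2$ it follows from case 1, because a robot within $\delta$ of $U$ is not within $\delta$ of an endpoint.

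By the induction hypothesis and Lemma 11(4), the robot is not then in the middle of a move. The only move it can have chosen and not yet begun is a move from $\tau$ to a first waypoint. From there it can only go back, because it sees that the mover is not at a node. Its only other possible move is to $y_j^\tau$, by case 3, and the mover waits at $x_j$ until it arrives. This proves the claim. Since $y_{k-1}^\tau=y_k^\tau=\tau$, the robot is back at its node or on a first segment when the run ends.

*Legality.* When a run begins at $u$, all other robots within $R$ stand at nodes, and other current runs touch nothing within $8L$. So the mover reads the logical occupancy within $3L$ correctly, and its move is the one Algorithm 1 prescribes. Simultaneous starts are far apart and commute.

*Clearance.* Every robot is within $3\delta$ of a point with wall clearance at least 1. For pairs of robots there are four cases.

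- A mover and the robot of an involved station are within $3\delta$ of $x_j$ and $2\delta$ of $y_j^\tau$ respectively. They are at least $2-8\delta$ apart.
- A mover is far from other movers and from the robots of uninvolved stations. No other robot has $u$ or $v$ as its logical node.
- A mover with task $s\to g$ is at least $2-4\delta$ from a non-mover whose logical node is an endpoint, since that endpoint is neither $s$ nor $g$.
- Two non-movers are at least $2-2\delta$ apart. Indeed, endpoints are at least 2 from each other and from $U$, and different paths $Q_\tau$ are more than 8 apart.

All these distances exceed $2-2\varepsilon$. ∎

**Proposition 13.** *Every run lasts $O(1)$ rounds. If no run is in progress and some move is prescribed, a run begins within $O(1)$ rounds.*

*Proof.* While the mover stands at $x_j$, the robot of an involved station finishes any pending move, returns from a first waypoint by 2(a) if necessary, and goes to $y_j^\tau$ by case 3. It then stays there. Every other robot within $\lambda+\delta$ of $\tau$, apart from the mover, is within $\delta$ of an endpoint. So each of the $O(1)$ steps takes $O(1)$ rounds.

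For the second statement, suppose that no run is in progress during rounds $1,\dots,3\chi+5$. All robots are then within $\delta$ of their nodes, so they read occupancy correctly, and prescriptions persist. After round 1, nobody stands at the first waypoint of an unprescribed script. Note that a cycle overlapping round $i$ lies within rounds $i-1$ to $i+1$.

Say that a color is *shown* in a round if some robot stands at a first waypoint of that color during it. Some color is shown in any three consecutive rounds. Otherwise everyone would stand at a node throughout the middle round, and a robot with a prescribed move would apply case 4.

Next we claim that if color $c$ is shown in round $i\ge3$, then a lower color is shown in one of rounds $i-1,\dots,i+2$. Suppose not, and let robot $A$, with node $u$, show $c$. No condition of 2(a) applies to $A$ in these rounds, so it stays at its waypoint through round $i+2$. Every other robot whose node is within $R+\delta$ of $u$ sees $A$ within $R+1$ of its own node. In round $i+1$, such a robot either stays at its node or returns to it from a first waypoint, whose color must be higher than $c$. It then remains there. So $A$ begins a run in round $i+2$, a contradiction.

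Start with a color shown in one of rounds $\chi+3,\dots,\chi+5$ and apply the claim $\chi$ times. This produces $\chi+1$ different colors, which is impossible. ∎

**Theorem 14.** *Consider a valid polygonal infrastructure with access radius $\ell$, robots of radius at most $1-\varepsilon$, exact unoccluded sensing, and reserved starts and goals. Algorithm 2 is deterministic, uses no memory or communication, and needs a sensing range of $O(\ell^2)$, with an absolute constant. For any number of robots and arbitrary finite delays:*

1. *no collision occurs;*
2. *every stream of $m$ tasks is completed, and only $O(mD^2)$ rounds begin with an unfinished task;*
3. *in an infinite stream, whenever a task is unfinished, some task ends within $O(nD^2)$ rounds.*

*Proof.* The range is $180K+2=O(\ell^2)$. Proposition 12 gives statement 1. By Propositions 4 and 13, a round that begins with an unfinished task is followed within $O(1)$ rounds by the end of a run. By Proposition 5, $m$ tasks cause at most $6mH^2=O(mD^2)$ runs. This gives statement 2. For statement 3, note that at most $n$ tasks occur in an interval in which no task ends. ∎

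### Waiting Time of a Single Task

In an infinite stream, Theorem 14 allows one task to be pushed back forever. To prevent this, the *randomized variant* makes two changes.

- When the test of case 4 succeeds, the robot tosses a coin. It moves with probability $1/2$ at a station, and with probability $q\le 1/2$ at an endpoint.
- In case 2, a robot that does not go to $x_2$ always goes back.

Neither change affects Proposition 12 or the bound on the length of a run.

**Theorem 15.** *Under the assumptions of Theorem 14, suppose also that consecutive looks of each robot are between 1 and $\beta$ time units apart. Tasks and delays may depend on the past, but not on future coin tosses. There is $c=c(\ell,\varepsilon,\beta)>0$ such that, with $q=c/(nH)$, the randomized variant is collision-free and completes every task in expected time $O(nD)$ after its assignment. The implied constant depends on $\ell$, $\varepsilon$ and $\beta$.*

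*Proof.* There is a constant $T\ge2\beta$ such that, within time $T$ of any toss, all motion caused by it has ended and the robot has looked again. Fix a task, and divide the time from its assignment into periods of length $3T$.

*Fairness.* Consider a robot with a prescribed move at a station $u$. There are $O(1)$ nodes within $2R$ of $u$, and $O(1)$ tosses at each of them per period. So with probability at least a constant $\gamma>0$, all tosses of the period at $u$ succeed and all those at the other such nodes fail. In that event, after time $T$ no other robot's toss causes motion within $R+1$ of $u$. The robot then begins its run within the period unless it loses the prescription. Hence the logical execution is $\gamma$-fair.

Let $N$ be the index of the period in which the last run of our task begins, capped at an arbitrary constant. Among the first $N$ periods, let $b$ count the busy ones, and let $X$ count the successful tosses at endpoints. Then
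$$\mathbb E X\le(3T+1)\,qn\,\mathbb E N.$$
Lemma 6, with $J\le n+X$, gives $\mathbb E b=O(H(n+\mathbb E X))$.

*Periods that are not calm.* Call a period *calm* if it is not the first, is not busy, and follows a period with no successful toss. A period with a successful toss at a station is busy or contains a departure from an endpoint, and at most $X+1$ periods contain such a departure. So at most $2b+2X+2$ periods are not calm. For small enough $c$, their expected number is at most
$$O(nH)+\tfrac12\,\mathbb E N.$$

*Calm periods.* At the beginning of a calm period, all robots stand at endpoints with no move pending. Consider three independent events.

- Our robot's next toss succeeds. This has probability $q$.
- At least $2H$ of its next $8H$ fair coins succeed. This has probability at least $1/2$.
- For every other robot, the next $\lceil(8H+2)T\rceil+1$ endpoint coins all fail. For small enough $c$, this has probability at least $1/2$.

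If all three occur, our robot departs in this period and travels its whole route alone. This is then the last calm period among the first $N$. Each calm period is thus the last with conditional probability at least $q/4$, so the expected number of calm periods is at most $4/q$.

Together these estimates give
$$\mathbb E N\le \frac4q+O(nH)+\tfrac12\,\mathbb E N,$$
and hence $\mathbb E N=O(nH)=O(nD)$. Let the cap tend to infinity. ∎

For somewhat smaller robots, the dependence on the access radius disappears. Robots of the size below can still be too wide to pass each other in an aisle.

**Corollary 16.** *For robots of radius at most $0.7$, Theorems 14 and 15 hold in every valid polygonal infrastructure with one absolute sensing range, under the same assumptions on sensing, reservations and delays.*

*Proof.* Let $\rho=1/\sqrt2$, and take a valid path from $a$ to $b$. Let $x$ be its last point within $2\rho$ of $a$, and let $y$ be the first point from $x$ onward that is within $2\rho$ of $b$. Replace the parts before $x$ and after $y$ by straight segments.

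A segment of length at most $\sqrt2$ whose ends are at distance at least 1 from a set stays at distance at least $\rho$ from that set. So the new path keeps distance $\rho$ from the walls and $1+\rho>2\rho$ from the other endpoints. Its middle piece, if present, keeps distance $2\rho$ from $a$ and $b$. With $\rho$ as the unit of length, the infrastructure has access radius 2 and margin $1-0.7\sqrt2>0$. ∎

## Conclusion

In polygonal valid infrastructures with a margin, completeness requires no token, shared plan, clock or memory. With exact sensing and reserved endpoints, a deterministic reactive law finishes every finite stream of tasks under arbitrary delays. Under bounded delays, a randomized law finishes every individual task in expected time $O(nD)$.

These are worst-case guarantees, and the method is not tuned for typical traffic. Routes follow a tree and need not be shortest, and the randomized variant hesitates even on an empty floor. The sensing range is three edges on a roadmap but enormous in a general workspace. We leave open whether a small range suffices in general, whether the access radius can be eliminated for robots of nearly full size, and whether a deterministic law can prevent starvation under unbounded delays.
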